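# The Worst-Case Error of an Explicit Confidence Interval for the Mean and Its Extension to Unbounded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error probability of Chen's explicit confidence interval for a bounded mean at high confidence levels. With critical value $x$, its supremum over all sample sizes and distributions is the two-sided normal tail multiplied by $1+9/x^2+o(x^{-2})$. The mechanism does not require boundedness. If a sum of independent centered variables is normalized using one third of its sum of squares plus two thirds of its variance, its upper tail never exceeds $e^{-x^2/2}$, and in the worst case it is the normal tail multiplied by $1+4/x^2+o(x^{-2})$. No other weights have either property.

## 1 Introduction

For the mean $\mu$ of a variable in $[0,1]$, Chen (2008) obtained a closed-form confidence interval from the inequalities of Hoeffding (1963) and Massart (1990). It consists of the values $\mu$ such that
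$$n(\overline Z-\mu)^2<x^2q(1-q),\qquad q=\tfrac23\mu+\tfrac13\overline Z,$$
where $x^2=2\ln(2/\delta)$. This is Wilson's interval with the variance evaluated one third of the way from $\mu$ to $\overline Z$. We ask how large the error probability of this formula can really be, and what the fraction one third accomplishes. We show that, as $x\to\infty$, it makes the normal tail an asymptotic upper bound uniformly over all sample sizes and distributions. The same fraction does this for arbitrary independent variables of finite variance.

For bounded variables, Talagrand (1995) and Bentkus (2004) recovered the factor of order $1/x$ missing from Hoeffding's bounds, up to a constant. Pinelis (2012) bounded the tails of self-normalized sums by $1+14.11/x$ times the normal tail, assuming symmetry. Without symmetry, the normal approximations of Jing, Shao and Wang (2003) hold in a range of $x$ that depends on the distribution. The intervals of Martinez-Taboada and Ramdas (2026) and Ramdas and Martinez-Taboada (2026) adapt to an unknown variance and attain the normal quantile in a different limit: $n\to\infty$ for a fixed distribution with more than two moments.

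The weights $1/3$ and $2/3$ appear in a martingale inequality of Delyon (2009), which requires a deterministic cap on the normalizer. Bercu and Touati (2019, Theorem 2.3) remove the cap, at the cost of a threshold larger by $\sqrt3$ in the Gaussian regime. For independent summands, we show that neither the cap nor this loss is needed, and we find the worst-case tail to second order.

## 2 Worst-Case Error of the Explicit Formula

Let $\overline\Phi$ be the standard normal upper tail. For $x>0$ and $c=9/x^2$, Chen's limits are
$$L,\,U=\overline Z+\frac{3}{4+nc}\Big[1-2\overline Z\mp\sqrt{1+nc\,\overline Z(1-\overline Z)}\Big].$$

**Theorem 1.** *Take suprema over all $n$, all $\mu\in(0,1)$ and all independent $Z_1,\dots,Z_n\in[0,1]$ with mean $\mu$. As $x\to\infty$,*
$$\sup\Pr\{\mu\le L\}=\overline\Phi(x)\Big[1+\frac{28/3+o(1)}{x^2}\Big],\qquad 
\sup\Pr\{\mu\notin(L,U)\}=2\overline\Phi(x)\Big[1+\frac{9+o(1)}{x^2}\Big].$$
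*To this order, the suprema are attained by Bernoulli samples with $\mu=5/9$ and $\mu=1/2$, respectively.*

Thus, as $\delta\to0$, the original choice of $x$ has worst-case error asymptotic to $\delta/\sqrt{4\pi\ln(2/\delta)}$. If $2\overline\Phi(z)=\delta$, the infimum of the critical values that guarantee confidence $1-\delta$ is $z+(9+o(1))/z^3$.

**Theorem 2.** *For independent $X_1,\dots,X_n$ with $\mathbb EX_i=0$ and $0<\sum\mathbb EX_i^2<\infty$, define*
$$T=\frac{\sum X_i}{\sqrt{\frac13\sum X_i^2+\frac23\sum\mathbb EX_i^2}}.$$

*(i) For every $x>0$, $\Pr\{T\ge x\}\le e^{-x^2/2}$.*

*(ii) With suprema over all $n$ and all such variables, as $x\to\infty$,*
$$\sup\Pr\{T\ge x\}=\overline\Phi(x)\Big[1+\frac{4+o(1)}{x^2}\Big],\qquad
\sup\Pr\{|T|\ge x\}=2\overline\Phi(x)\Big[1+\frac{3+o(1)}{x^2}\Big].$$

*(iii) If the weights $\frac13,\frac23$ are replaced by $\omega,1-\omega$ with $\omega\in[0,1]\setminus\{\frac13\}$, then for some $\theta<1$ the supremum of the upper tail is not $O(e^{-\theta x^2/2})$.*

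The proofs rest on seven lemmas. We scale so that $\sum\mathbb EX_i^2=1$ and write $S=\sum X_i$ and $W=(\sum X_i^2+2)/3$, so that $T=S/\sqrt W$. The letters $\kappa,C$ denote positive absolute constants that may change from line to line. Asymptotic statements refer to $x\to\infty$ and are uniform in $n$ and the distributions. Put
$$\xi(u)=u-\frac{u^2}6,\quad m(u)=\min(u^2,u^4),\quad v_i=\mathbb E(xX_i)^2,\quad g_i=\mathbb E\,m(xX_i),\quad G=\sum g_i .$$
Splitting at $|xX_i|=1$ gives
$$g_i\le v_i\le\sqrt{g_i}+g_i. \tag{1}$$
For $\lambda>0$, let
$$Y_\lambda=\sum\xi(\lambda X_i)-\frac{\lambda^2}3-\frac{x^2}2,\quad R_\lambda=\frac{(\lambda\sqrt W-x)^2}2,\quad D_\lambda=\frac{\lambda^2}3-\sum\ln\mathbb Ee^{\xi(\lambda X_i)} .$$
Since $Y_\lambda=\lambda S-\lambda^2W/2-x^2/2$, we have
$$\{T\ge x\}=\{Y_\lambda\ge-R_\lambda\},\qquad \mathbb Ee^{Y_\lambda}=e^{-x^2/2-D_\lambda}. \tag{2}$$
We also use $\Theta(y)=e^{y^2/2}\overline\Phi(y)$, which satisfies $\Theta(y)\sim1/(\sqrt{2\pi}\,y)$ and $(\ln\Theta)'(y)\sim-1/y$.

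The first lemma is Delyon's pointwise inequality with its remainder.

**Lemma 1.** *Let $d(u)=1+u+u^2/3-e^{\xi(u)}$. Then $\kappa m(u)\le d(u)\le Cm(u)$ for all $u$, and $d(u)\sim u^4/36$ as $u\to0$.*

**Proof.** The function $\ln(1+u+u^2/3)-\xi(u)$ vanishes at $0$ and has derivative $u^3/(9+9u+3u^2)$. Hence $d(u)>0$ for $u\ne0$, and $d(u)\sim u^4/36$ at $0$. Also $d(u)/u^2\to1/3$ as $|u|\to\infty$. $\square$

The next proof adapts the association argument by which Ming, Ramdas, Shen, Wang and Waudby-Smith (2026) optimize a bet on nonnegative variables after seeing the data.

**Lemma 2.** *For all $x>0$, $\Pr\{T\ge x\}\le e^{-x^2/2}$.*

**Proof.** Let $\psi(u)=e^{\xi(u)}$ for $u\le0$ and $\psi(u)=1+u+u^2/3$ for $u\ge0$. Then $\psi$ is positive and increasing, and $e^{\xi(u)}\le\psi(u)\le1+u+u^2/3$.

The continuous function $\chi(u)=u\psi'(u)/\psi(u)$ is increasing. Indeed, it equals $u-u^2/3$ for $u\le0$, and $t\mapsto\ln\psi(e^t)$ is convex. So, for $0<\lambda<\lambda'$, the ratio
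$$\frac{\psi(\lambda'y)}{\psi(\lambda y)}=\exp\int_\lambda^{\lambda'}\chi(ty)\frac{dt}t$$
increases with $y$.

Put $\Pi_\lambda=\prod_i[\psi(\lambda X_i)/\mathbb E\psi(\lambda X_i)]$. Under the law with density $\Pi_\lambda$, the $X_i$ are independent, and $\Pi_{\lambda'}/\Pi_\lambda$ is coordinatewise increasing with mean one. Increasing functions of independent variables are nonnegatively correlated (Harris's inequality). Hence $\mathbb E[\Pi_{\lambda'};\mathcal A]\ge\mathbb E[\Pi_\lambda;\mathcal A]$ for every increasing event $\mathcal A$.

Given $0<\lambda_1<\dots<\lambda_k$, consider the increasing events
$$\mathcal A_j=\bigcup_{l\le j}\Big\{\prod_i\psi(\lambda_lX_i)>e^{x^2/2+\lambda_l^2/3}\Big\},\qquad \mathcal A_0=\emptyset.$$
On $\mathcal A_j\setminus\mathcal A_{j-1}$ we have $\Pi_{\lambda_j}\ge e^{x^2/2}$. Therefore $\mathbb E[\Pi_{\lambda_j};\mathcal A_j]$ grows by at least $e^{x^2/2}\Pr(\mathcal A_j\setminus\mathcal A_{j-1})$ at step $j$. It never exceeds one, so $\Pr(\mathcal A_k)\le e^{-x^2/2}$.

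If $T>x$, then $Y_\lambda>0$ for some positive rational $\lambda$. Exhausting the rationals gives $\Pr\{T>x\}\le e^{-x^2/2}$. Approaching $x$ from below completes the proof. $\square$

**Lemma 3.** *There is an absolute constant $w_0$ such that, for $x\ge1$,*
$$\Pr\{T\ge x,\,W>w_0\}\le Ce^{-0.6x^2},\qquad \Pr\{T\ge x,\,W\le w_0\}\le Cx\,e^{-x^2/2-\kappa G}.$$

**Proof.** The function $e^{u-u^2/24}$ has a bounded second derivative, so it is at most $1+u+bu^2$ for some $b\ge1$. Thus $\mathbb E\exp(\lambda S-\lambda^2\sum X_i^2/24)\le e^{b\lambda^2}$.

Let $w\ge w_0=20b$ and $\lambda=2x/\sqrt w$. On $\{T\ge x,\ w<W\le2w\}$ the exponent is at least $2x^2-x^2$, so this event has probability at most $e^{-0.8x^2}$. Its probability is also at most $\mathbb EW/w=1/w$, and hence at most $e^{-0.6x^2}w^{-1/4}$. Summing over $w=2^jw_0$ proves the first bound.

For the second, cover $[\sqrt{2/3},\sqrt{w_0}]$ by a grid of $O(x)$ points $r$ with mesh at most $1/x$. If $W\le w_0$, one of the values $\lambda=x/r$ has $R_\lambda\le1$. For each of these values, Lemma 1 gives $D_\lambda\ge\sum\mathbb E\,d(\lambda X_i)\ge\kappa G$. Now apply (2), Markov's inequality and the union bound. $\square$

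The second-order constants require a smoothing inequality that is sharp for lattice sums. Let $f(y)=e^{-y}\mathbf 1\{y\ge0\}$.

**Lemma 4.** *Let $Y$ be a constant plus a sum of independent variables $Y_i$. Suppose $s^2=\operatorname{Var}Y>0$ and $\Lambda=\sum\mathbb E|Y_i-\mathbb EY_i|^3<\infty$. Let $N$ be normal with the same mean and variance as $Y$, and let $\widetilde Y_i$ be the difference of two independent copies of $Y_i$. If $\eta,h\in(0,1)$ and*
$$\sum\mathbb E[\widetilde Y_i^2;\,|\widetilde Y_i|\le h]\ge\eta s^2,$$
*then, with $C_\eta$ depending only on $\eta$,*
$$\mathbb Ef(Y)-\mathbb Ef(N)\le\frac{(1+\eta)h/2+h^2}{\sqrt{2\pi}\,s}+\frac{C_\eta\Lambda}{s^4}.$$

**Proof.** Graham and Vaaler (1981) constructed, for each $h'>0$, a continuous integrable $F\ge f$ with $\int F=h'/(1-e^{-h'})$ whose transform $\int F(y)e^{-ity}dy$ vanishes for $|t|\ge2\pi/h'$. Take $h'=(1+\eta)h$. Since $\int(F-f)\le h'/2+h'^2/12$, the difference $\mathbb EF(N)-\mathbb Ef(N)$ is at most the first term of the claimed bound. By Fourier inversion,
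$$|\mathbb EF(Y)-\mathbb EF(N)|\le\int_{|t|\le2\pi/h'}|\varphi_Y(t)-\varphi_N(t)|\,dt,$$
where $\varphi_Y,\varphi_N$ are the characteristic functions.

For $|t|\le s^2/(4\Lambda)$, the integrand is at most $16\Lambda|t|^3e^{-s^2t^2/3}$ (Petrov 1975, Chapter V, Lemma 1). This range contributes at most $C\Lambda/s^4$.

For $|t|\le2\pi/h'$ and $|y|\le h$, we have $1-\cos ty\ge\kappa_\eta t^2y^2$ with $\kappa_\eta>0$. Hence
$$|\varphi_Y(t)|^2\le\exp\Big(-\sum\mathbb E(1-\cos t\widetilde Y_i)\Big)\le e^{-\kappa_\eta\eta s^2t^2}.$$
Since $\int_a^\infty e^{-bt^2}dt\le1/(2ab)$, the remaining range contributes at most $C_\eta\Lambda/s^4$. $\square$

For the main estimate, put $\rho=x^{-1/4}$, $X_i^*=xX_i\mathbf 1\{|xX_i|\le\rho\}$, and
$$\alpha=x^2\sum\mathbb E(X_i^*)^4,\qquad\beta=x^2\sum v_i^2,\qquad\tau=\sum\mathbb E[(xX_i)^3;\,|xX_i|\le1].$$
The Cauchy–Schwarz inequality gives $|\tau|\le x\sqrt G$.

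**Lemma 5.** *Fix $K,M>0$, and suppose $n\ge x^3$.*

*(a) If $G\le K\ln x$ and $x\ge x_0(K)$, then $x^4/n\le2G$ and*
$$\Pr\{T\ge x\}\le\overline\Phi(x)\exp\Big(-\kappa G-\frac{x^4}{18n}+\frac C{x^2}\Big).$$

*(b) If $G\le M/x^2$, then $\alpha,\beta,\tau$ are bounded, $\tau^2\le\alpha-\beta+o(1)$, and*
$$\Pr\{T\ge x\}\le\overline\Phi(x)\Big[1+\frac1{x^2}\Big(\frac{\sqrt{\alpha+3\beta}}2-\frac\tau6-\frac{\alpha+2\beta}{36}+o(1)\Big)\Big].$$

**Proof.** Assume $G\le K\ln x$ and let $H=G+G^2$. As in Jing, Shao and Wang (2003), we tilt by a concave quadratic.

*Step 1: the tilted law.* For $\lambda\in[x/2,2x]$, put
$$V_i=\lambda X_i,\qquad A_i=\mathbb Ee^{\xi(V_i)},\qquad t_i=\mathbb E[V_i^3;\,|xX_i|\le1],\qquad t=\sum t_i=(\lambda/x)^3\tau.$$
Let $\widehat{\mathbb E}$ denote expectation under the product density $\prod[e^{\xi(V_i)}/A_i]$. Jensen's inequality and Lemma 1 give $e^{-\mathbb EV_i^2/6}\le A_i\le1+\mathbb EV_i^2/3$.

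Suppose first that $g_i\le1$. Then $v_i^2\le4g_i$, $t_i=O(v_i)$ and $1/A_i=1+O(v_i)$. Let $p$ be a fixed smooth function such that $p(u)e^{\xi(u)}$ is bounded and equals $p_1u+p_2u^2+p_3u^3+O(u^4)$ near $0$. Splitting at $|xX_i|=1$ and using $\mathbb EV_i=0$, we obtain
$$\widehat{\mathbb E}\,p(V_i)=p_2\mathbb EV_i^2+p_3t_i+O(g_i). \tag{3}$$

Suppose next that $g_i>1$. Then $v_i$ and $t_i$ are $O(g_i)$, and $\widehat{\mathbb E}e^{V_i^2/12}\le e^3/A_i\le e^{Cg_i}$. Hence $\widehat{\mathbb E}V_i^4=O(g_i^2)$, and (3) holds with error $O(g_i^2)$ for polynomials of degree at most four.

In both cases $(\widehat{\mathbb E}\xi(V_i))^2=O(g_i+g_i^2)$. For $p=u^2,\ \xi,\ \xi^2$, the pairs $(p_2,p_3)$ are $(1,1)$, $(\frac56,\frac16)$, $(1,\frac23)$. Writing $s^2$ for the tilted variance of $Y_\lambda$, we get
$$\widehat{\mathbb E}[\lambda^2W]=\lambda^2+\frac t3+O(H),\qquad \widehat{\mathbb E}Y_\lambda=\frac{\lambda^2-x^2}2+\frac t6+O(H),$$
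$$s^2=\lambda^2+\frac{2t}3+O(H),\qquad \sum\widehat{\mathbb E}\big[V_i^4+\xi(V_i)^4\big]=O(H).$$

For large $x$, continuity lets us choose $\lambda$ with $\widehat{\mathbb E}[\lambda^2W]=x^2$. Fix this value and drop the subscript $\lambda$. Then $\lambda\sim x$, $t=(1+o(1))\tau$, and
$$\widehat{\mathbb E}Y=O(H),\qquad s^2=x^2+\frac t3+O(H),\qquad\Lambda=O(x\sqrt H). \tag{4}$$
Here $\Lambda$ is the sum of the tilted absolute third central moments of the $\xi(V_i)$, bounded by Cauchy–Schwarz. By (2),
$$\Pr\{T\ge x,\,W\le w_0\}=e^{-x^2/2-D}\,\widehat{\mathbb E}[e^{-Y};\,Y\ge-R,\ W\le w_0]. \tag{5}$$

*Step 2: removal of the random threshold.* Let $r=x^{-3/2}\sqrt H$. Note that $r\le x^{-1/2}(H+x^{-2})=o(G+x^{-2})$. Put
$$\Delta=\sum(V_i^2-\widehat{\mathbb E}V_i^2)=3(\lambda^2W-x^2).$$
Then
$$R=\frac{|\Delta|}6\cdot\frac{|\lambda\sqrt W-x|}{\lambda\sqrt W+x}\le\frac{\Delta^2}{18x^2}.$$
When $2/3\le W\le w_0$, the equality also gives $R\le\theta|\Delta|$ for an absolute $\theta<1/6$.

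Fix $\theta'\in(\theta,1/6)$. We have $\widehat{\mathbb E}e^{\pm\theta'\Delta}\le e^{CG}$. For factors with $g_i\le1$, this follows from (3) with $p(u)=e^{\pm\theta'u^2}-1\mp\theta'u^2$. For the other factors, use $\widehat{\mathbb E}e^{\theta'V_i^2}\le C/A_i$ and $\widehat{\mathbb E}V_i^2=O(g_i)$. Consequently the event $|\Delta|>x$ contributes at most $2e^{CG-(\theta'-\theta)x}=o(x^{-4})$ to the expectation in (5).

If $|\Delta|\le x$ and $Y\ge-R$, then $e^{-Y}\le2$. Each $\xi(V_i)$ has tilted variance $O(\sqrt H)=o(s^2)$. We can therefore divide the indices into two blocks, each carrying at least one third of $s^2$. Write $\Delta=\Delta_1+\Delta_2$ accordingly and let $R^{(j)}=\Delta_j^2/x^2$. Since $R\le\max_jR^{(j)}$,
$$\{-R\le Y<-r\}\subset\bigcup_{j=1,2}\{R^{(j)}>r,\ -R^{(j)}\le Y<0\}.$$
Condition on block $j$ and apply the Berry–Esseen theorem to the other block. The $j$th event has tilted probability at most
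$$\frac Cx\,\widehat{\mathbb E}\Big[R^{(j)}+\frac{\sqrt H}x;\ R^{(j)}>r\Big]\le\frac Cx(1+\sqrt x)\,\widehat{\mathbb E}R^{(j)}=O(Hx^{-5/2}).$$
So the expectation in (5) is at most $e^r\,\widehat{\mathbb E}f(Y+r)+O(Hx^{-5/2}+x^{-4})$.

Let $N$ be normal with mean $\widehat{\mathbb E}Y+r$ and variance $s^2$. Direct integration and (4) give
$$\mathbb Ef(N)\le\Theta\Big(s-\frac{\mathbb EN}s\Big)=\Theta(x)\exp\Big(-\frac{(1+o(1))\tau}{6x^2}+O\Big(\frac{H+r}{x^2}\Big)\Big).$$
Thus, whenever $J\ge0$ satisfies $\widehat{\mathbb E}f(Y+r)-\mathbb Ef(N)\le J/(\sqrt{2\pi}\,x)$,
$$\ln\frac{\Pr\{T\ge x,\,W\le w_0\}}{\overline\Phi(x)}\le-D-\frac{(1+o(1))\tau}{6x^2}+(1+o(1))J+o(G+x^{-2}). \tag{6}$$

*Step 3: part (a).* By (1), $x^2\le\sqrt{nG}+G$, which gives $x^4/n\le2G$. Since $f$ has total variation two, the Berry–Esseen theorem allows $J=O(\sqrt H/x)$.

Put $d_i=\mathbb E\,d(V_i)$ and $\nu=\lambda^2/(3n)=o(1)$. The tangent to the logarithm at $1+\nu$ gives $\sum\ln A_i\le n\ln(1+\nu)-\sum d_i/(1+\nu)$. Hence
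$$D\ge n[\nu-\ln(1+\nu)]+\kappa G=\frac{x^4}{18n}+\kappa G+o(G).$$
The terms of (6) involving $\tau$ and $J$ total at most $C\sqrt G/x+o(G)$. Also $C\sqrt G/x\le\kappa G/2+C'/x^2$. This proves the bound in (a) for the event restricted to $W\le w_0$.

The bounds claimed in (a) and (b) both exceed $\overline\Phi(x)$ times a fixed negative power of $x$. By Lemma 3, restoring the event $W>w_0$ changes them only by a factor $1+o(x^{-2})$.

*Step 4: part (b).* Constants may now depend on $M$. We have $\max v_i=O(1/x)$, $\Lambda=O(1)$, and $\alpha,\beta,\tau=O(1)$. Expanding the logarithm of $A_i=1+\mathbb EV_i^2/3-d_i$ and using Lemma 1 gives
$$D=\sum d_i+\frac1{18}\sum(\mathbb EV_i^2)^2+O(G/x)\ge\frac{\alpha+2\beta-o(1)}{36x^2}. \tag{7}$$
The truncation satisfies
$$\Pr\{|xX_i|>\rho\}\le\frac{g_i}{\rho^4},\quad|\mathbb EX_i^*|\le\frac{g_i}{\rho^3},\quad0\le v_i-\mathbb E(X_i^*)^2\le\frac{g_i}{\rho^2},\quad|\mathbb E(X_i^*)^3|\le\rho v_i. \tag{8}$$
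We have $\tau=\sum\mathbb E\big[xX_i\big((X_i^*)^2-v_i\big)\big]+O(G/\rho)$. By Cauchy–Schwarz and (8),
$$\tau^2\le x^2\sum\mathbb E\big((X_i^*)^2-v_i\big)^2+o(1)=\alpha-\beta+o(1).$$

It remains to apply Lemma 4 under the tilted law, with $Y_i=\xi(V_i)$. Let $\mathcal B_i$ be the event that both copies of $xX_i$ entering $\widetilde Y_i$ lie in $[-\rho,\rho]$. Since $e^\xi$ and $\xi^2e^\xi$ are bounded,
$$\sum\widehat{\mathbb E}[\widetilde Y_i^2;\,\mathcal B_i^c]=O(G/\rho^4)=o(1).$$
On $\mathcal B_i$, the density of the pair is $1+o(1)$. Moreover, $|\widetilde Y_i|$ is at most $1+o(1)$ times the distance between the two copies of $X_i^*$. Therefore, by (8),
$$\sum\widehat{\mathbb E}[\widetilde Y_i^4;\,\mathcal B_i]\le(1+o(1))\sum\Big[2\mathbb E(X_i^*)^4-8\,\mathbb E(X_i^*)^3\,\mathbb EX_i^*+6v_i^2\Big]=\frac{2(\alpha+3\beta)+o(1)}{x^2}.$$

Fix $\eta\in(0,1)$ and set $h=(1+\eta)\sqrt{\alpha+3\beta+\eta}\,/x^2$. For large $x$, Markov's inequality gives
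$$\sum\widehat{\mathbb E}[\widetilde Y_i^2;\,|\widetilde Y_i|\le h]\ge2s^2-\frac{2x^2}{(1+\eta)^2}-o(1)\ge\eta s^2.$$
Lemma 4 now allows $J=(1+\eta)h/2+o(x^{-2})$. Substitute this and (7) in (6). Since $\eta$ is arbitrary, (b) follows. $\square$

We return to bounded variables. Write $\epsilon=\overline Z-\mu$ and $q=\mu+\epsilon/3$. The limits $L\le\overline Z\le U$ are the roots in $\mu$ of $n\epsilon^2=x^2q(1-q)$. Hence, for $0<\mu<1$,
$$\{\mu\le L\}=\{T_0\ge x\},\qquad\{\mu\ge U\}=\{T_0\le-x\},\qquad T_0=\frac{\sqrt n\,\epsilon}{\sqrt{q(1-q)}}. \tag{9}$$
Small samples are handled by keeping a remainder in Massart's inequality.

**Lemma 6.** $\Pr\{T_0\ge x\}\le\exp\big(-\frac{x^2}2-\frac{x^4}{72n}\big)$.

**Proof.** Let $z$ be the least value of $\overline Z$ in $(\mu,1]$ for which $T_0\ge x$; if there is none, the event is empty. Evaluate $\epsilon$ and $q$ at $z$. Hoeffding's inequality bounds the probability by $e^{-nI}$, where
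$$I=z\ln\frac z\mu+(1-z)\ln\frac{1-z}{1-\mu}.$$
Let $Q=\mu+\epsilon B$, where $B$ has density $2(1-b)$ on $[0,1]$. Then $\mathbb EQ=q$ and $\operatorname{Var}Q=\epsilon^2/18$. Taylor's formula gives
$$I=\frac{\epsilon^2}2\mathbb E\Big[\frac1Q+\frac1{1-Q}\Big]=\frac{\epsilon^2}{2q(1-q)}+\frac{\epsilon^2}2\mathbb E\Big[\frac{(Q-q)^2}{q^2Q}+\frac{(Q-q)^2}{(1-q)^2(1-Q)}\Big]. \tag{10}$$
The last term is at least
$$\frac{\epsilon^4}{36}\Big[\frac1{q^2}+\frac1{(1-q)^2}\Big]\ge\frac{\epsilon^4}{72q^2(1-q)^2}.$$
Now use $\epsilon^2/[q(1-q)]\ge x^2/n$. $\square$

**Lemma 7.** *Fix $a>0$ and a rational $t\in[0,1)$. Let the $Z_i$ be Bernoulli with mean $\mu=(1+t)/2$, and form $T$ from $X_i=Z_i-\mu$. For each of the following bounds, $n$ can be chosen as a function of $x$ so that it holds:*
$$\Pr\{T_0\ge x\}\ge\overline\Phi(x)\Big[1+\frac1{x^2}\Big(\frac{a(3+t)}6-\frac{a^2(1+3t^2)}{144}+o(1)\Big)\Big],$$
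$$\Pr\{T\ge x\}\ge\overline\Phi(x)\Big[1+\frac1{x^2}\Big(\frac{a(3+t)}6-\frac{a^2(3+t^2)}{144}+o(1)\Big)\Big].$$

**Proof.** When $\sum Z_i-n\mu=j>0$,
$$T^2=\frac{j^2}{n\mu(1-\mu)-tj/3},\qquad T_0^2=\frac{j^2}{n\mu(1-\mu)-tj/3-j^2/(9n)}.$$
In the feasible range, both increase with $j$ and decrease with $n$. Take $j=\lceil x^4/a\rceil$. Let $n$ be the largest multiple of the denominator of $\mu$ for which the statistic under consideration is at least $x$ at this $j$. Then $n\sim4x^6/[a^2(1-t^2)]$, and that statistic equals $x+O(x^{-5})$ at $j$.

Let $x_1$ be the value of $T_0$ at $j$, and put
$$z=\mu+\frac jn,\qquad s^2=nz(1-z),\qquad h=\frac j{s^2}\sim\frac a{x^2},\qquad\theta=\ln\frac{z(1-\mu)}{\mu(1-z)}.$$
Taylor expansion and (10) yield
$$\theta=h\Big[1-\frac{th}2+O(h^2)\Big],\quad x_1=hs\Big[1-\frac{th}3+O(h^2)\Big],\quad nI=\frac{x_1^2}2+\frac{a^2(1+3t^2)+o(1)}{144x^2}.$$

If $B$ is binomial with parameters $n,z$, a change of measure gives
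$$\Pr\{\overline Z\ge z\}=e^{-nI}\sum_{k\ge0}e^{-\theta k}\Pr\{B=nz+k\}.$$
By the local limit theorem, $\Pr\{B=nz+k\}=e^{-k^2/(2s^2)}/(\sqrt{2\pi}\,s)+O(s^{-2})$ uniformly in $k$. Since $s\sim x^3/a$, the trapezoidal rule shows that the sum is
$$\Theta(\theta s)+\frac1{2\sqrt{2\pi}\,s}+O\Big(\frac\theta s+\frac1{\theta s^2}\Big)=\Theta(x_1)\Big[1+\frac{th}6+\frac h2+o(x^{-2})\Big].$$
This gives the right side of the first bound, with $\overline\Phi(x_1)$ in place of $\overline\Phi(x)$.

When $n$ is chosen for $T_0$, we have $x_1=x+O(x^{-5})$, and the first bound follows. When $n$ is chosen for $T$, we have $x_1^2=x^2+(1+o(1))x^4/(9n)$. Then $\overline\Phi(x_1)/\overline\Phi(x)=1-[a^2(1-t^2)+o(1)]/(72x^2)$, and the second bound follows. $\square$

**Proof of Theorem 2.** Part (i) is Lemma 2.

For (ii), append zero summands so that $n\ge x^3$. By Lemma 3, there is an absolute $K$ such that $G>K\ln x$ implies $\Pr\{T\ge x\}\le\overline\Phi(x)$ for large $x$. By Lemma 5(a), the same holds for $M/x^2<G\le K\ln x$, with $M$ an absolute constant.

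For $G\le M/x^2$, put $a=\sqrt{\alpha+3\beta}$. Then $4(\alpha+2\beta)=3a^2+(\alpha-\beta)\ge3a^2+\tau^2-o(1)$. The coefficient of $x^{-2}$ in Lemma 5(b) is therefore at most
$$\Big(\frac a2-\frac{a^2}{48}\Big)+\Big(-\frac\tau6-\frac{\tau^2}{144}\Big)+o(1)\le3+1+o(1).$$
Replacing each $X_i$ by $-X_i$ preserves $G,\alpha,\beta$ and changes the sign of $\tau$. The average of the two tails thus has coefficient at most $3+o(1)$.

Lemma 7 with $a=12$ gives the lower coefficient $3+2t-t^2$. Let $t\uparrow1$ for one tail. For two tails, take $t=0$ and use symmetry.

For (iii), note that
$$e^{u-\omega u^2/2}-1-u-\frac{(1-\omega)u^2}2=\Big(\frac16-\frac\omega2\Big)u^3+O(u^4)$$
is positive at some $u\ne0$. By continuity, there is $\theta'\in(0,1)$ with
$$\gamma=e^{\theta'(u-\omega u^2/2)}-1-\theta'u-\theta'(1-\omega)u^2/2>0.$$
Let $X_i=u(Z_i-p)$ with $Z_i$ Bernoulli of mean $p$, without rescaling. Let $W_\omega=\omega\sum X_i^2+(1-\omega)\sum\mathbb EX_i^2$. For a small fixed $p$,
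$$\mathbb Ee^{\theta'(S-W_\omega/2)}=[1+\gamma p+O(p^2)]^n\to\infty\qquad(n\to\infty).$$
On the other hand, $S-W_\omega/2\le\frac12\max(S/\sqrt{W_\omega},0)^2$. A uniform tail bound $O(e^{-\theta x^2/2})$ with $\theta\in(\theta',1)$ would keep these expectations bounded, so no such bound holds. $\square$

**Proof of Theorem 1.** The lower bounds follow from (9) and Lemma 7 with $a=36$. Take $t=1/9$ for one tail, and $t=0$ with symmetry for two tails.

For the upper bounds, we may assume that some $Z_i$ is nonconstant. If $n\le x^4/(144\ln x)$, Lemma 6 bounds each tail by $x^{-2}e^{-x^2/2}$, which is below $\overline\Phi(x)$ for large $x$. So let $n>x^4/(144\ln x)$, and form $T$ from the variables $Z_i-\mu$.

Since $(Z_i-\mu)^2\le\mu(1-\mu)+(1-2\mu)(Z_i-\mu)$, the squared denominator of $T$ is at most
$$n\Big[\mu(1-\mu)+\frac{(1-2\mu)\epsilon}3\Big]=n\Big[q(1-q)+\frac{\epsilon^2}9\Big].$$
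Hence $T_0\ge x$ implies $T\ge y$, where $y=x/\sqrt{1+x^2/(9n)}\sim x$. Moreover,
$$\frac{\overline\Phi(y)}{\overline\Phi(x)}=\exp\Big((1+o(1))\frac{y^4}{18n}\Big)\le x^9. \tag{11}$$

Apply the preceding lemmas at the threshold $y$, after scaling the total variance to one. If $G>K\ln y$ with $K$ a large absolute constant, Lemma 3 and (11) give $\Pr\{T_0\ge x\}\le\overline\Phi(x)$. If $M/y^2<G\le K\ln y$ with $M$ a large absolute constant, Lemma 5(a) gives the same conclusion. Indeed, its term $-y^4/(18n)$ cancels the exponent in (11) up to $o(G)$.

Finally, let $G\le M/y^2$. By Cauchy–Schwarz, $y^6/n\le\beta$. Thus (11) adds at most $\beta/18+o(1)$ to the coefficient in Lemma 5(b). With $a=\sqrt{\alpha+3\beta}$, we have $4\alpha=a^2+3(\alpha-\beta)\ge a^2+3\tau^2-o(1)$. The resulting coefficient is at most
$$\frac a2-\frac\tau6-\frac\alpha{36}+o(1)\le\Big(\frac a2-\frac{a^2}{144}\Big)+\Big(-\frac\tau6-\frac{\tau^2}{48}\Big)+o(1)\le9+\frac13+o(1).$$
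When the two tails are averaged, the term $-\tau/6$ cancels, leaving at most $9+o(1)$. $\square$

## 3 Applications in Multistage Estimation

Theorem 2 supplies an explicit interval for unbounded data. Let $Z_1,\dots,Z_n$ be independent with mean $\mu$ and variance at most a known $\sigma^2>0$. Put $\widehat\sigma^2=\frac1n\sum(Z_i-\overline Z)^2$, so that $\sum(Z_i-\mu)^2=n[\widehat\sigma^2+(\overline Z-\mu)^2]$. If $3n>x^2$, the event $|T|<x$ implies
$$|\overline Z-\mu|<x\sqrt{\frac{\widehat\sigma^2+2\sigma^2}{3n-x^2}}. \tag{12}$$
If $3n\le x^2$, we take the interval to be the whole line. With $x=\sqrt{2\ln(2/\delta)}$, this interval has confidence at least $1-\delta$ for every $n$ and every $\delta\in(0,1)$.

Either interval can be used in Chen's stopping rule. Consider i.i.d. observations, sample sizes $n_1<n_2<\cdots$, and positive numbers $\delta_\ell$ with $\sum\delta_\ell\le\delta$ and $\ln(1/\delta_\ell)/n_\ell\to0$. Define $z_\ell$ by $2\overline\Phi(z_\ell)=\delta_\ell$. Stop at the first stage whose interval lies within $\varepsilon$ of the sample mean, and let $\widehat\mu$ be that sample mean.

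**Theorem 3.** *For each $\eta>0$ there is $\delta_0>0$, depending only on $\eta$, with the following property. If $\delta\le\delta_0$ and $\varepsilon>0$, sampling stops almost surely and $\Pr\{|\widehat\mu-\mu|<\varepsilon\}\ge1-\delta$ in each of these cases:*

*(i) The observations lie in $[0,1]$, and stage $\ell$ uses $(L,U)$ with $x=z_\ell+(9+\eta)/z_\ell^3$.*

*(ii) The variance is at most $\sigma^2$, and stage $\ell$ uses (12) with $x=z_\ell+(3+\eta)/z_\ell^3$.*

**Proof.** The widths tend to zero almost surely, since $z_\ell^2/n_\ell\to0$ and $\widehat\sigma^2$ converges. Constant observations give $\widehat\mu=\mu$. Otherwise, use $\overline\Phi(z+b/z^3)=\overline\Phi(z)[1-(b+o(1))/z^2]$ for fixed $b$. By Theorems 1 and 2, the interval at stage $\ell$ misses $\mu$ with probability at most $\delta_\ell$ once $\delta_0$ is small enough. An error in $\widehat\mu$ requires a miss at some stage, so the union bound finishes the proof. $\square$

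Compared with $2\ln(2/\delta_\ell)$, the squared critical value at stage $\ell$ is smaller by $\ln[4\pi\ln(2/\delta_\ell)]+o(1)$. We have not bounded the $o(1)$ terms numerically, so $\delta_0$ is not explicit. The guarantee of (12) with $x=\sqrt{2\ln(2/\delta)}$ has no such restriction.
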